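\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathrm H}
\newcommand{\II}{\mathrm I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title[Rescaling Wu's logarithmic Sobolev inequality]{Rescaling Wu's logarithmic Sobolev inequality:\\ log-determinant bounds and covariance stability}
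\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gaussian logarithmic Sobolev inequality improves itself under linear rescalings, which are not available on $\N^d$. We show that Wu's inequality for the Poisson measure nevertheless belongs to a family of inequalities indexed by matrices. In dimension one their equality cases are exactly the binomial, Poisson, and negative binomial laws. We also show that the Poisson-F\"ollmer process satisfies the same matrix Riccati inequality as its Gaussian counterpart. For laws with finite second moments and downward closed support, we obtain a Poisson version of the Stam--Dembo log-determinant inequality with the optimal constant, and lower bounds on the deficit in Wu's inequality that need no convexity. When the covariance is dominated by that of the Poisson law with the same mean, we bound both the deficit and the relative entropy from below by explicit functions of the pair correlations. These last bounds are dimension-free, and we determine their equality cases.
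\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Applying the Gaussian logarithmic Sobolev inequality \cite{Gross,Stam} to all linear images of a measure gives a stronger inequality, due to Stam \cite{Stam} and Dembo \cite{Dembo}, which involves the log-determinant of the Fisher information matrix and is saturated by every Gaussian measure. This self-improvement underlies the stability theorems under covariance constraints of Bobkov, Gozlan, Roberto, and Samson \cite{BGRS} and of Eldan, Lehec, and Shenfeld \cite{ELS}. In \cite{ELS} it is also derived from a matrix Riccati inequality along the F\"ollmer process.

Aryan, L\'opez-Rivera, and Shenfeld \cite{ALS} began the corresponding program for Wu's inequality for the Poisson measure. They found an identity for its deficit in terms of the Poisson-F\"ollmer process, but observed that discrete derivatives stand in the way of a closed differential inequality \cite[\S5]{ALS}, and they turned to convexity assumptions instead. In this paper we remove that obstacle.

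Throughout, $X\sim\mu$ is a random vector in $\N^d$ \emph{with finite second moments}, whose mean $m$ has positive entries. We write $\pi_m$ for the product Poisson measure with mean $m$, and $\HH(\mu):=\HH(\mu|\pi_m)$ for the relative entropy, which is finite. Call $\mu$ \textbf{hereditary} if its support is downward closed, that is, $\mu(k+e_i)>0$ implies $\mu(k)>0$. Measures with full support are hereditary. For hereditary $\mu$ let
\begin{equation}
\label{eq:def}
\lambda_i(k):=\frac{(k_i+1)\mu(k+e_i)}{\mu(k)},\qquad \II_i(\mu):=\EE[h(\lambda_i(X)|m_i)],\qquad \II(\mu):=\sum_{i=1}^d\II_i(\mu),
\end{equation}
where $h(x|y):=x\log(x/y)-x+y$. Otherwise set $\II(\mu):=\infty$.

\begin{theorem}[Wu's inequality \cite{Wu}]
\label{thm:Wu}
The deficit $\delta(\mu):=\II(\mu)-\HH(\mu)$ is nonnegative.
\end{theorem}

Replacing $\pi_m$ by another reference measure $\pi_T$ adds $\sum_ih(m_i|T_i)$ to both $\II$ and $\HH$, so for $d=1$ this is the deficit of \cite{ALS}. Our first result is a substitute for rescaling. Let $\tau\circ X$ be the \emph{thinning} of $X$, in which each particle is kept independently with probability $\tau$, and put $h(x|y):=\infty$ for $x<0$.

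\begin{theorem}[Rescaled Wu inequalities]
\label{thm:rescaled}
Let $\mu$ be hereditary, and let $A$ be a real $d\times d$ matrix with no eigenvalue in $(-\infty,-1]$. Then,
\begin{equation}
\label{eq:rescaled}
\HH(\mu)\le\sum_{i=1}^d\int_0^1\EE[h(Z_{\tau,i}|m_i)]\diff\tau,\qquad Z_\tau:=(\Id+\tau A)^{-1}\big(\lambda(X)+A(\tau\circ X)\big).
\end{equation}
Equality holds if and only if $\lambda(X)+AX$ is almost surely constant. For $d=1$ this means that $\mu$ is binomial with success probability $\frac{A}{1+A}$ if $A>0$, Poisson if $A=0$, and negative binomial with $\mu(k)\propto\binom{r+k-1}{k}|A|^k$, $r>0$, if $-1<A<0$.
\end{theorem}

Wu's inequality is the case $A=0$. The same formula in Gaussian space is exactly the rescaled logarithmic Sobolev inequality (Section \ref{sec:gauss}), so the three families above, known as the Katz class \cite{Katz}, play the role of the Gaussians of arbitrary variance. In higher dimension the equality cases include the multinomial laws with an unobserved cell and the negative multinomial laws.

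To optimize over $A$, let $D:=\diag(\sqrt{m_1},\dots,\sqrt{m_d})$ and define
\[
\Sigma:=D^{-1}\Cov(X)D^{-1},\qquad \JJ:=D^{-1}\,\EE\big[(X-\lambda(X))^{\otimes2}\big]\,D^{-1}.
\]
Both matrices equal $\Id$ when $\mu=\pi_m$. The second is the normalized Fisher information matrix for the retention probabilities of coordinatewise thinning. Let
\[
c(a):=\int_0^1\frac{1-r}{1-r+ra}\diff r,\qquad\text{so that}\quad c(0)=1,\quad c(1)=\tfrac12 .
\]

\begin{theorem}[Log-determinant inequality]
\label{thm:logdet}
Let $\mu$ be hereditary with $\EE|\lambda(X)|^2<\infty$. Let $0\le a\le1\le b\le\infty$ be such that $a\le\lambda_i(X)/m_i\le b$ almost surely for all $i$. Then,
\begin{align}
\HH(\mu)&\le c(a)\big\{\log\det\JJ+\Tr(\Sigma-\Id)\big\},\label{eq:logdet}\\
\delta(\mu)&\ge\frac1{2b}\big\{\Tr(\JJ-\Id)-\log\det\JJ\big\}.\label{eq:logdet_deficit}
\end{align}
The constant $c(a)$ is optimal for every $a\in[0,1)$.
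\end{theorem}

One may always take $a=0$, so \eqref{eq:logdet} holds with the constant $1$ without any pointwise assumption. In the Gaussian inequalities both constants are $\frac12$, which is their limit here as $a,b\to1$.

We turn to stability. Define the \emph{pair correlations}, the covariance defect, and the two-body entropy by
\[
g_{ij}:=\frac{\EE[X_i(X_j-\mathbf 1_{i=j})]}{m_im_j},\qquad K:=\Id-\Sigma,\qquad \HH_2(\mu):=\frac12\sum_{i,j}m_im_j\,h(g_{ij}|1).
\]
Note that $K_{ij}=\sqrt{m_im_j}\,(1-g_{ij})$. We say that $\mu$ is \textbf{sub-Poissonian} if $K\succeq0$, that is, if $\Cov(X)\preceq\diag(m)$. Equivalently, the logarithm of the generating function of $\mu$ has negative semidefinite Hessian at the single point $(1,\dots,1)$. The class therefore contains all ultra-log-concave measures on $\N^d$ \cite{CW}, and all measures with a Lorentzian generating polynomial, such as the uniform measure on the bases of a matroid \cite{BH}.

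\begin{theorem}[Sharp stability for sub-Poissonian measures]
\label{thm:sub}
If $\mu$ is sub-Poissonian, then
\begin{equation}
\label{eq:sub}
\delta(\mu)\ge\HH_2(\mu)+\sum_{n=3}^\infty\frac{\Tr K^n}{n},\qquad\qquad \HH(\mu)\ge\HH_2(\mu)+\sum_{n=3}^\infty\frac{\Tr K^n}{n(n-1)} .
\end{equation}
Moreover $\HH_2(\mu)\ge\frac14\Tr K^2$, and consequently
\begin{equation}
\label{eq:HS}
\delta(\mu)\ge\frac12\big\{\Tr(\Sigma-\Id)-\log\det\Sigma\big\}\ge\frac14\|\Sigma-\Id\|_{\mathrm{HS}}^2 .
\end{equation}
The constant $\frac14$ is optimal. In each inequality of \eqref{eq:sub}, if the left-hand side is finite, then equality holds if and only if $X$ splits into independent blocks of coordinates, each of which is either a single Poisson coordinate or contains at most one particle.
\end{theorem}

The bounds \eqref{eq:sub} extend to finite point processes (Corollary \ref{cor:pp}). Our last result makes no assumption on the covariance. Write $\Delta(u):=u-\log(1+u)$.

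\begin{theorem}[Improvement of Wu's inequality without convexity]
\label{thm:general}
Let $\mu$ be hereditary.
\begin{enumerate}[(1)]
\item If $\sigma_1,\dots,\sigma_d$ are the eigenvalues of $\Sigma$, then
\[
\delta(\mu)\ge\frac1{2\beta}\sum_{j:\,\sigma_j<1}\Big(\frac1{\sigma_j}-1+\log\sigma_j\Big),\qquad \beta:=\max_{i,j}(g_{ij}\vee1)+\max_i\frac{[(\Sigma^{-1}-\Id)_+]_{ii}}{m_i}.
\]
\item With $\varepsilon_i:=(\Sigma_{ii}-1)_+$, we have $\delta(\mu)\ge2\sum_i\Delta\big(\tfrac12(\II_i(\mu)-\varepsilon_i)_+\big)$. In particular, if $\Var(X_i)\le m_i$ for every $i$, then
\begin{equation}
\label{eq:dimensional}
\HH(\mu)\le2d\log\Big(1+\frac{\II(\mu)}{2d}\Big)\qquad\text{and}\qquad \II(\mu)\le2\sqrt{d\,\delta(\mu)}+2\delta(\mu).
\end{equation}
\end{enumerate}
\end{theorem}

With $\beta=1$, item (1) is the Gaussian bound of \cite[Theorem 3]{ELS}. Section \ref{sec:eq} shows that item (1) is asymptotically attained by binomial laws, and that $\beta$ cannot be replaced by a universal constant. Item (2) is the counterpart of the stability estimate in Fisher information of \cite{BGRS}, and is uniform in the intensity. We do not claim that the constants in item (2) or in \eqref{eq:logdet_deficit} are optimal.

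\begin{remark}[Earlier work]
The expression in braces in \eqref{eq:logdet} equals
\[
\sum_i\frac{\Var(\lambda_i(X))}{m_i}-\Tr\Delta(\JJ-\Id).
\]
Dropping the last term gives the inequality of Bobkov and Ledoux \cite{BL}, in the form used by Kontoyiannis, Harremo\"es, and Johnson \cite{KHJ}. A different Stam-type inequality for thinning, with geometric laws as extremizers, is due to De Palma, Trevisan, and Giovannetti \cite{DTG}. For $d=1$ and $K\ge0$, the consequence $\HH(\mu)\ge\frac14K^2$ of Theorem \ref{thm:sub} was proved by Harremo\"es, Johnson, and Kontoyiannis \cite[Theorem 3]{HJK}, through a partly numerical case analysis. The quantity $\HH_2$ is the first term of the correlation expansion of the entropy of a fluid \cite{NG}; Theorem \ref{thm:sub} shows that it is a rigorous bound in the sub-Poissonian class. Kavvadias \cite{Kav} applies the method of \cite{ALS} to the thinning lemma, and Chen and Wang \cite{CW} prove Wu-type inequalities with ultra-log-concave reference measures.
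\end{remark}

\begin{remark}
We do not use the improvement stated in \cite[Theorem 1.2]{ALS}, and we do not compare constants with it. Its proof relies on \cite[Lemma 3.6]{ALS}, which asserts that the Poisson semigroup $(\mathrm P_t)$ preserves the log-concavity of $k!f(k)$. This fails for $f(k)=1/k!$, because $k!\,\mathrm P_tf(k)=e^{-t}\sum_{n\ge0}\frac{t^n}{n!\,(k+1)\cdots(k+n)}$ is strictly log-convex in $k$ for $t>0$. The deficit identity of \cite{ALS} is not affected.
\end{remark}

\subsection*{Organization of paper}
Section \ref{sec:process} sets up the Poisson-F\"ollmer process on $\N^d$. Section \ref{sec:rescale} contains the Riccati inequality and the bounds of Theorems \ref{thm:rescaled} and \ref{thm:logdet}, and Section \ref{sec:stab} contains those of Theorems \ref{thm:sub} and \ref{thm:general}. All claims on equality and optimality are proved in Section \ref{sec:eq}. Section \ref{sec:gauss} compares the results with their Gaussian models.

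\section{The Poisson-F\"ollmer process}
\label{sec:process}

\subsection{Preliminaries}
We use the conventions $0\log0=0$ and $h(0|0)=0$. The function $h$ is nonnegative, jointly convex, and $1$-homogeneous. For $u>0$, and also when $u=x=0$,
\begin{equation}
\label{eq:h_dual}
h(x|y)=h(x|uy)+x\log u+(1-u)y .
\end{equation}
For $y>0$, Taylor's formula gives $h(x|y)=(x-y)^2\int_0^1\frac{1-r}{(1-r)y+rx}\diff r$. Hence $c(a)=h(a|1)/(1-a)^2$ for $a\neq1$, and
\begin{equation}
\label{eq:h_quad}
\frac{(x-y)^2}{2(x\vee y)}\le h(x|y)\le c(a)\frac{(x-y)^2}{y}\qquad\text{whenever }x\ge ay\ge0 .
\end{equation}
For $k\in\N^d$ we write $|k|=\sum_ik_i$, $k!=\prod_ik_i!$, and $m^k=\prod_im_i^{k_i}$.

\subsection{The process}
The process was introduced by Klartag and Lehec \cite{KL}. We use its description by thinning (see \cite{CW,Kav}), which needs no boundedness assumption. Give the $|X|$ particles of $X$ independent uniform arrival times in $[0,1]$, and let $X_t\in\N^d$ count, by type, those that have arrived by time $t$. Then $X_1=X$, and $(X,X-X_t)$ has the law of $(X,(1-t)\circ X)$. For $t\in(0,1]$ let
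\[
q_t(k):=\sum_{n\in\N^d}(1-t)^{|n|}\frac{(k+n)!}{n!}\,\mu(k+n).
\]
This is the $k$th derivative of the generating function of $\mu$ at $(1-t,\dots,1-t)$. In particular it is smooth for $t\in(0,1)$, with $\partial_tq_t(k)=-\sum_iq_t(k+e_i)$. By the multinomial formula, for $0<s<t\le1$,
\begin{equation}
\label{eq:joint}
\PP(X_t=k)=\frac{t^{|k|}}{k!}q_t(k),\qquad \PP(X_s=k,\ X_t=k+n)=\frac{s^{|k|}(t-s)^{|n|}}{k!\,n!}q_t(k+n).
\end{equation}
Let $\mathcal T:=(0,1]$ if $\mu$ is hereditary, and $\mathcal T:=(0,1)$ otherwise. The support of $q_t$ is downward closed and is the same for all $t\in\mathcal T$. On it we define
\[
\lambda_{t,i}(k):=\frac{q_t(k+e_i)}{q_t(k)},\qquad \lambda_{t,ij}(k):=\frac{q_t(k+e_i+e_j)}{q_t(k)} .
\]
When the argument is omitted it is $X_t$. Thus $\lambda_t=(\lambda_{t,i})_i$ is a random vector, which equals $\lambda(X)$ at $t=1$. We normalize by
\[
v_t:=D^{-1}(\lambda_t-m),\qquad x_t:=D^{-1}(X_t-tm).
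\]

\begin{lemma}
\label{lem:basic}
Let $s<t$ be in $\mathcal T$.
\begin{enumerate}[(1)]
\item $\EE[\lambda_t|X_s]=\lambda_s$ and $\EE[X_t-X_s|X_s]=(t-s)\lambda_s$. Moreover $\|\lambda_{s,i}\|_{L^2}\le\|X_i\|_{L^2}/(1-s)$.
\item $\EE[\lambda_t]=m$ and $\EE[\lambda_{t,ij}]=m_im_jg_{ij}$.
\item $\EE[v_tx_t^{\top}]=-tK$ and $\EE[x_tx_t^{\top}]=t\Id-t^2K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing \eqref{eq:joint} over $n$ gives $q_s(k)=\sum_n(t-s)^{|n|}q_t(k+n)/n!$. Both identities in (1) follow from \eqref{eq:joint} and this formula at $k+e_i$. The second one also holds at $t=1$ for every $\mu$, which gives the $L^2$ bound. Next, \eqref{eq:joint} shows that for every $u\ge0$,
\begin{equation}
\label{eq:mecke}
t\,\EE[\lambda_{t,i}\,u(X_t)]=\EE[X_{t,i}\,u(X_t-e_i)].
\end{equation}
Thinning by $t$ multiplies the mean by $t$ and the second factorial moments by $t^2$, which gives the covariance of $x_t$. Taking $u=1$ and $u(k)=k_j$ in \eqref{eq:mecke} gives $\EE[\lambda_{t,i}]=m_i$ and $\EE[\lambda_{t,i}X_{t,j}]=t\,m_im_jg_{ij}$. Finally, $u(k)=\lambda_{t,j}(k+e_i)$ gives $t\,\EE[\lambda_{t,ij}]=\EE[X_{t,i}\lambda_{t,j}]$.
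\end{proof}

\subsection{Entropy along the process}
Set $\II_i(t):=\EE[h(\lambda_{t,i}|m_i)]$ and $\II(t):=\sum_i\II_i(t)$. These are finite for $t<1$, and $\II_i(1)=\II_i(\mu)$ when $\mu$ is hereditary. By Lemma \ref{lem:basic}(1),
\begin{equation}
\label{eq:bregman}
\II_i(t)-\II_i(s)=\EE[h(\lambda_{t,i}|\lambda_{s,i})]\qquad\text{for }s<t\text{ in }\mathcal T .
\end{equation}
So $\II_i$ is nondecreasing, and differentiable almost everywhere. The next proposition adapts the entropy representation formula of \cite{Wu,KL} and the deficit identity of \cite[Proposition 3.2]{ALS}; see also \cite{Yu}. We prove the form we need.

\begin{proposition}
\label{prop:entropy}
We have $\HH(\mu)=\int_0^1\II(t)\diff t$, and
\begin{equation}
\label{eq:second}
\HH(\mu)\ge\int_0^1(1-t)\,\II'(t)\diff t,\qquad \delta(\mu)\ge\int_0^1t\,\II'(t)\diff t .
\end{equation}
For almost every $t\in(0,1)$ and every $i$,
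\begin{equation}
\label{eq:derivative}
\II_i'(t)\ge\sum_j\EE\big[h(\lambda_{t,ij}|\lambda_{t,i}\lambda_{t,j})\big]\ge\sum_jh\big(m_im_jg_{ij}\,\big|\,\EE[\lambda_{t,i}\lambda_{t,j}]\big).
\end{equation}
\end{proposition}

\begin{proof}
The density of $X_t$ with respect to $\pi_{tm}$ is $f_t(k)=e^{t|m|}m^{-k}q_t(k)$. The path $s\mapsto\log f_s(X_s)$ starts from $0$. Between arrivals its derivative is $\sum_i(m_i-\lambda_{s,i})$, and when $X_s$ moves from $k$ to $k+e_i$ it jumps by $\log(\lambda_{s,i}(k)/m_i)$. Conditioning on $X=k+e_i+n$, the expected number of such moves has density in $s$ equal to
\[
\sum_n\mu(k+e_i+n)\frac{(k+e_i+n)!}{k!\,n!}s^{|k|}(1-s)^{|n|}=\PP(X_s=k)\,\lambda_{s,i}(k).
\]
Hence $\EE[\log f_t(X_t)]=\int_0^t\II(s)\diff s$ for $t<1$, all terms being integrable by the $L^2$ bound of Lemma \ref{lem:basic}. The left-hand side is the relative entropy of $X_t$ with respect to $\pi_{tm}$. It is at most $\HH(\mu)$ by data processing, and so it tends to $\HH(\mu)$ as $t\to1$ by lower semicontinuity. This proves the first claim. The inequalities \eqref{eq:second} follow, since $\II\ge0$ and the increment of a nondecreasing function dominates the integral of its derivative.

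For \eqref{eq:derivative}, keep in \eqref{eq:bregman} only the events on which exactly one particle arrives in $(s,t]$:
\[
\frac{\II_i(t)-\II_i(s)}{t-s}\ge\sum_j\sum_k\frac{s^{|k|}}{k!}\,q_t(k+e_j)\,h\big(\lambda_{t,i}(k+e_j)\,\big|\,\lambda_{s,i}(k)\big).
\]
Let $t\downarrow s$. Fatou's lemma and the homogeneity of $h$ give the first inequality at time $s$. The second is Jensen's inequality together with Lemma \ref{lem:basic}(2).
\end{proof}

\section{Rescaling Wu's inequality}
\label{sec:rescale}

\subsection{Proof of the rescaled inequalities}
Lemma \ref{lem:basic}(1) exhibits $\lambda_t$ as the conditional expectation of two different random vectors: the terminal intensity $\lambda(X)$, and the future arrival rate $(X-X_t)/(1-t)$. The proof of Wu's inequality in \cite{ALS} uses the first. We use affine combinations of the two, as in Blachman's proof of the convolution inequality for Fisher information \cite{Blachman}.

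Let $\tau=1-t$, and realize $\tau\circ X$ as $X-X_t$. Then
\begin{equation}
\label{eq:Z}
\EE[Z_\tau|X_t]=(\Id+\tau A)^{-1}(\lambda_t+\tau A\lambda_t)=\lambda_t .
\end{equation}
By Jensen's inequality $\II_i(t)\le\EE[h(Z_{\tau,i}|m_i)]$, and \eqref{eq:rescaled} follows from Proposition \ref{prop:entropy}.

\subsection{A Riccati inequality}
Define
\[
C_t:=\EE[v_tv_t^{\top}],\qquad M_t:=C_t+K .
\]
Then $(DM_tD)_{ij}=\EE[\lambda_{t,i}\lambda_{t,j}]-m_im_jg_{ij}$, which is the difference of the two arguments of $h$ in \eqref{eq:derivative}. This matrix satisfies a closed differential inequality, with no error term from the jumps.

\begin{proposition}
\label{prop:riccati}
Let $s<t$ be in $\mathcal T$, with $\lambda_t\in L^2$. Then $\Id+(t-s)M_t\succ0$ and
\begin{equation}
\label{eq:riccati}
M_s\preceq M_t\big(\Id+(t-s)M_t\big)^{-1}.
\end{equation}
In particular $\frac{\diff}{\diff t}M_t\succeq M_t^2$ for almost every $t\in(0,1)$. Moreover, for all $t\in(0,1)$,
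\begin{equation}
\label{eq:CR}
C_t\succeq tK^2(\Id-tK)^{-1},\qquad\text{equivalently,}\qquad M_t\succeq K(\Id-tK)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau:=t-s$. By Lemma \ref{lem:basic}(3),
\begin{equation}
\label{eq:fisher}
\EE\big[(v_t-x_t/t)^{\otimes2}\big]=M_t+\Id/t,
\end{equation}
so $\Id+\tau M_t\succeq(s/t)\Id$. Let $w:=(x_t-x_s)/\tau$. The increment $X_t-X_s$ is a thinning of $X_t$ by $\tau/t$. So it has the law of $X_\tau$, and $\EE[w|X_t]=x_t/t$. Therefore
\[
\EE[ww^{\top}]=\Id/\tau-K,\qquad \EE[v_tw^{\top}]=-K,\qquad \EE[v_tv_t^\top]=M_t-K .
\]
For every matrix $B$, Lemma \ref{lem:basic}(1) gives $v_s=\EE[(\Id-B)v_t+Bw\,|\,X_s]$. Hence
\begin{equation}
\label{eq:B}
C_s\preceq\EE\big[((\Id-B)v_t+Bw)^{\otimes2}\big]=(\Id-B)M_t(\Id-B)^{\top}+\frac1\tau BB^{\top}-K,
\end{equation}
because the four terms containing $K$ add up to $-K$. The choice $B=\tau M_t(\Id+\tau M_t)^{-1}$ gives \eqref{eq:riccati}. The choice $B=0$ shows that $M_t$ is nondecreasing, hence differentiable almost everywhere, and letting $s\uparrow t$ in \eqref{eq:riccati} gives the differential inequality.

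Finally, $K\preceq\Id$, so $\Id-tK\succ0$ for $t<1$. By Lemma \ref{lem:basic}(3),
\[
0\preceq\EE\big[(v_t+K(\Id-tK)^{-1}x_t)^{\otimes2}\big]=C_t-tK^2(\Id-tK)^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of the log-determinant inequality}
Assume the hypotheses of Theorem \ref{thm:logdet}. By \eqref{eq:fisher}, $\JJ=\Id+M_1$. This matrix is positive definite, since $\EE[(x_1-v_1)x_1^{\top}]=\Id$. Integrating \eqref{eq:riccati} gives
\begin{equation}
\label{eq:intM}
\int_0^1\Tr M_t\diff t\le\int_0^1\Tr\big[M_1(\Id+\tau M_1)^{-1}\big]\diff\tau=\log\det\JJ .
\end{equation}
The bounds $a\le\lambda_{t,i}/m_i\le b$ hold for every $t$, by Lemma \ref{lem:basic}(1). So \eqref{eq:h_quad} and \eqref{eq:bregman} yield
\[
\II(t)\le c(a)\Tr(M_t-K),\qquad \II(1)-\II(t)\ge\frac1{2b}\EE|v_1-v_t|^2=\frac1{2b}\Tr(M_1-M_t).
\]
Integrating over $t$, and using Proposition \ref{prop:entropy} and \eqref{eq:intM}, we obtain \eqref{eq:logdet} and \eqref{eq:logdet_deficit}.

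\begin{remark}[Poisson approximation]
Let $X=\sum_{l=1}^nY_l$, where the $Y_l$ are independent, $\PP(Y_l=e_i)=p_{l,i}$, and $\PP(Y_l=0)=r_l:=1-\sum_ip_{l,i}>0$. Put $u_l:=D^{-1}p_l$, so that $K=\sum_lu_l^{\otimes2}$. Applying \eqref{eq:mecke} to each summand gives $\lambda(X)=\EE[\sum_l\mathbf 1_{Y_l=0}\,p_l/r_l\,|\,X]$, whence $C_1\preceq\sum_l(r_l^{-1}-1)u_l^{\otimes2}$. Theorem \ref{thm:logdet} then gives
\[
\HH(\mu)\le\log\det\Big(\Id+\sum_l\frac{u_l^{\otimes2}}{r_l}\Big)-\sum_l\langle u_l,u_l\rangle .
\]
For $d=1$, the estimate $\log(1+z)\le z$ weakens this to the bound $\frac1m\sum_l\frac{p_l^3}{1-p_l}$ of \cite{KHJ}.
\end{remark}

\section{Stability in terms of the covariance}
\label{sec:stab}

The lower bound \eqref{eq:derivative} is entrywise, while \eqref{eq:CR} holds in the semidefinite order. To combine them we apply \eqref{eq:h_dual} with numbers $u_{ij}$ for which the matrix $(1-u_{ij})$ is positive semidefinite.

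\subsection{Sub-Poissonian measures}
\label{subsec:sub}
When $K\succeq0$ we may take $u_{ij}=g_{ij}$. If $g_{ij}=0$, then $\lambda_{t,ij}=0$ almost surely, so \eqref{eq:h_dual} still applies. Let
\[
R(t):=\sum_{i,j}\EE\big[h(\lambda_{t,ij}|g_{ij}\lambda_{t,i}\lambda_{t,j})\big]\ge0 .
\]
By \eqref{eq:derivative}, \eqref{eq:h_dual}, and Lemma \ref{lem:basic}(2), for almost every $t$,
\begin{align}
\II'(t)&\ge R(t)+\sum_{i,j}\Big\{m_im_jg_{ij}\log g_{ij}+(1-g_{ij})\EE[\lambda_{t,i}\lambda_{t,j}]\Big\}\notag\\
&=R(t)+2\HH_2(\mu)+\Tr(KC_t)\notag\\
&\ge R(t)+2\HH_2(\mu)+\sum_{n\ge3}t^{n-2}\Tr K^n .\label{eq:key}
\end{align}
The last step uses \eqref{eq:CR} and $K\succeq0$. Inserting \eqref{eq:key} into \eqref{eq:second} proves \eqref{eq:sub}.

Let $G_{ij}:=1-g_{ij}$. The matrix $G=D^{-1}KD^{-1}$ is positive semidefinite with diagonal entries at most $1$, so $|G_{ij}|\le1$. Expanding $h(1-z|1)$ on $[-1,1]$,
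\[
2\HH_2(\mu)=\sum_{n\ge2}\frac1{n(n-1)}\sum_{i,j}m_im_j(G_{ij})^n .
\]
Every inner sum is nonnegative by the Schur product theorem, and the first equals $\Tr K^2$. Thus $\HH_2(\mu)\ge\frac14\Tr K^2$. It follows that $\delta(\mu)\ge\frac12\sum_{n\ge2}\frac1n\Tr K^n$, which gives \eqref{eq:HS}.

\subsection{Proof of Theorem \ref{thm:general}}
We may assume that $\II(\mu)<\infty$.

\emph{Item (1).} The support of $\mu$ contains $0,e_1,\dots,e_d$, so $\Sigma\succ0$. Write $\beta=\bar g+\varepsilon$ for the two terms in its definition, and let
\[
N_t:=K_+(\Id-tK_+)^{-1}\preceq(\Sigma^{-1}-\Id)_+,\qquad \Theta:=\beta^{-1}D^{-1}N_tD^{-1}.
\]
Since $\Theta\succeq0$, all its entries are at most $\varepsilon/\beta=1-\bar g/\beta$. Hence
\[
-\Theta_{ij}-\log(1-\Theta_{ij})=\int_0^{\Theta_{ij}}\frac{z}{1-z}\diff z\le\frac{\beta}{2\bar g}\Theta_{ij}^2 .
\]
Apply \eqref{eq:h_dual} with $u=1-\Theta_{ij}$ to the last expression in \eqref{eq:derivative}. For almost every $t$,
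\begin{align*}
\II'(t)&\ge\sum_{i,j}\Theta_{ij}(DM_tD)_{ij}+\sum_{i,j}m_im_jg_{ij}\big\{\Theta_{ij}+\log(1-\Theta_{ij})\big\}\\
&\ge\frac1\beta\Tr(N_tM_t)-\frac1{2\beta}\Tr N_t^2\overset{\eqref{eq:CR}}{\ge}\frac1{2\beta}\Tr N_t^2 .
\end{align*}
The claim follows from \eqref{eq:second}, since $\int_0^1\frac{t\kappa^2}{(1-t\kappa)^2}\diff t=\frac1\sigma-1+\log\sigma$ for $\kappa=1-\sigma$.

\emph{Item (2).} Fix $i$, and set
\[
y(t):=\II_i(t)-\varepsilon_i,\qquad r(t):=\EE[\lambda_{t,i}^2]/m_i^2,\qquad \gamma:=g_{ii}\vee1=1+\varepsilon_i/m_i .
\]
Jensen's inequality for the probability measure $(\lambda_{t,i}/m_i)\diff\PP$ gives $\II_i(t)\le m_i\log r(t)$. Hence $\log(r/\gamma)\ge y/m_i$. Where $y>0$ we therefore have $g_{ii}\le\gamma<r$, and the term $j=i$ of \eqref{eq:derivative} gives, almost everywhere,
\[
y'\ge m_i^2h(g_{ii}|r)\ge m_i^2h(\gamma|r)=m_i^2\gamma\Big(\frac r\gamma-1-\log\frac r\gamma\Big)\ge\frac{m_i^2}2\log^2\frac r\gamma\ge\frac{y^2}2 .
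\]
Suppose that $y(1)>0$. If $y(t)>0$, then $-1/y$ is nondecreasing on $[t,1]$ with derivative at least $\frac12$ almost everywhere. Thus
\[
y(t)\le\frac{y(1)}{1+(1-t)y(1)/2},
\]
and this is trivially true if $y(t)\le0$. Consequently $\int_0^1(y(1)-y(t))\diff t\ge2\Delta(y(1)_+/2)$, an inequality which also holds when $y(1)\le0$. Summing over $i$ proves the first claim. If all $\varepsilon_i$ vanish, convexity gives $\delta(\mu)\ge2d\,\Delta(\II(\mu)/2d)$, which is the first part of \eqref{eq:dimensional}. Since $\Delta(u)\ge\frac{u^2}{2(1+u)}$ for $u\ge0$, we also get $\II(\mu)^2\le\delta(\mu)(4d+2\II(\mu))$, which gives the second part. \qed

\subsection{Point processes}
Let $\eta$ be a point process on a standard Borel space $S$, with $\EE[\eta(S)^2]<\infty$, intensity measure $m$, and second factorial moment measure $g\cdot(m\otimes m)$. Let $\HH(\eta)$ be its relative entropy with respect to the Poisson process of intensity $m$. Let $K$ be the operator on $L^2(m)$ with kernel $1-g$, and put $\HH_2(\eta):=\frac12\iint h(g|1)\diff m\diff m$. A \emph{Papangelou intensity} is a function $\ell\ge0$ such that
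\begin{equation}
\label{eq:GNZ}
\EE\int u(x,\eta-\delta_x)\,\eta(\mathrm dx)=\EE\int u(x,\eta)\,\ell(x,\eta)\,m(\mathrm dx)\qquad\text{for all measurable }u\ge0 .
\end{equation}
When it exists, the energy in Wu's inequality is $\II(\eta):=\EE\int h(\ell(x,\eta)|1)\,m(\mathrm dx)$.

\begin{corollary}
\label{cor:pp}
Suppose that $\Var(\int u\diff\eta)\le\int u^2\diff m$ for all bounded measurable $u$. Then the entropy bound in \eqref{eq:sub} holds for $\eta$. If $\eta$ has a Papangelou intensity and $\II(\eta)<\infty$, then the deficit bound in \eqref{eq:sub} holds for $\II(\eta)-\HH(\eta)$.
\end{corollary}

\begin{proof}
Take a refining sequence of finite partitions generating the Borel sets, and discard the $m$-null cells. Let $\mu_N$ be the law of the cell counts $X=(\eta(B_i))_i$ of the $N$th partition. It is sub-Poissonian. Its pair correlations are the averages of $g$ over products of cells, and they lie in $[0,2]$ by Section \ref{subsec:sub}. By martingale convergence they tend to $g$ boundedly and almost everywhere. So $\HH_2(\mu_N)\to\HH_2(\eta)$, and $K_N\to K$ in Hilbert--Schmidt norm, whence $\Tr K_N^n\to\Tr K^n$ for $n\ge2$. Also $\HH(\mu_N)\uparrow\HH(\eta)$, because the counts generate the sigma-algebra of $\eta$.

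If $\ell$ exists, then \eqref{eq:GNZ} shows that $\mu_N$ is hereditary with $\lambda_i(X)=\EE[\int_{B_i}\ell\diff m\,|\,X]$. Hence $\II(\mu_N)\le\II(\eta)$ by Jensen's inequality. Now apply \eqref{eq:sub} to $\mu_N$ and use Fatou's lemma for the series.
\end{proof}

\section{Equality cases and optimality}
\label{sec:eq}

\subsection{Equality in Theorem \ref{thm:rescaled}}
With $\tau=1-t$ we have
\[
Z_\tau=(\Id+\tau A)^{-1}\big(\lambda(X)+AX-AX_t\big).
\]
If $\lambda(X)+AX$ is constant, then $Z_\tau$ is a function of $X_t$. By \eqref{eq:Z} it equals $\lambda_t$, so \eqref{eq:rescaled} is an equality. Conversely, equality and the strict convexity of $h(\cdot|m_i)$ force $Z_\tau=\lambda_t(X_t)$ almost surely for some $t\in(0,1)$. Given any value of $X$, the event $\{X_t=0\}$ has positive probability. Hence $\lambda(k)+Ak=(\Id+\tau A)\lambda_t(0)$ on the support of $\mu$.

For $d=1$ the condition reads $(k+1)\mu(k+1)=(\alpha-Ak)\mu(k)$ on the support, with $\alpha>0$. If $A>0$, the support must have a largest point $n$, so $\alpha=An$ and $\mu$ is binomial. If $A\le0$, the recursion gives the Poisson and negative binomial laws in the statement. All these laws satisfy the condition.

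\subsection{Equality in Theorem \ref{thm:sub}}
All terms of \eqref{eq:sub} are additive over independent blocks, and they vanish for a Poisson coordinate. Consider a block which contains one particle with probability $p$ and is otherwise empty. There $g=0$, so $\HH_2=p^2/2$ and $\Tr K^n=p^n$. A direct computation gives
\[
\HH=p+(1-p)\log(1-p)=\sum_{n\ge2}\frac{p^n}{n(n-1)},\qquad \delta=-\log(1-p)-p=\sum_{n\ge2}\frac{p^n}n,
\]
so equality holds.

Conversely, suppose that one of the inequalities in \eqref{eq:sub} is an equality between finite quantities. By \eqref{eq:key}, $R(t)=0$ for almost every $t$. By continuity,
\begin{equation}
\label{eq:pair}
q_t(k+e_i+e_j)\,q_t(k)=g_{ij}\,q_t(k+e_i)\,q_t(k+e_j)\qquad\text{for all }k,i,j\text{ and }t\in(0,1).
\end{equation}
Let $r_l:=\lambda_{t,l}(0)>0$. If $g_{ij}>0$, then \eqref{eq:pair} gives $\lambda_{t,l}(e_i)=g_{il}r_l$ and $\lambda_{t,l}(e_i+e_j)=g_{il}g_{jl}r_l$. Take the logarithmic derivative of \eqref{eq:pair} in $t$ at $k=0$. Since $\partial_t\log q_t(k)=-\sum_l\lambda_{t,l}(k)$, we obtain
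\begin{equation}
\label{eq:orth}
\sum_lr_l\,G_{il}G_{jl}=0\qquad\text{whenever }G_{ij}<1 .
\end{equation}
Write $G_{ij}=\langle\xi_i,\xi_j\rangle$, with vectors $\xi_i$ of norm at most $1$. Taking $i=j$ in \eqref{eq:orth} shows that each $\xi_i$ is zero or a unit vector. Let $G'$ be the Gram matrix of the distinct unit vectors. Let $W$ be the diagonal matrix which assigns to each of them the sum of the corresponding $r_l$. By \eqref{eq:orth}, $G'WG'$ is diagonal. The positive semidefinite matrix $W^{1/2}G'W^{1/2}$ thus has a diagonal square, so it is diagonal, and $G'=\Id$.

Group the indices with $\xi_i\neq0$ into blocks according to the value of $\xi_i$. Then $g_{ij}=0$ inside each block, and $g_{ij}=1$ for all other pairs. By \eqref{eq:pair} and induction, $q_t(k)=q_t(0)r^k$ if each block contains at most one particle of $k$, and $q_t(k)=0$ otherwise. By \eqref{eq:joint}, $X_t$ has the asserted product structure. Letting $t\to1$, so does $X$.

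\subsection{Optimality of the constants}
Let $d=1$ and $a\in[0,1)$. Consider $\mu(k)\propto\theta^ka^{(k-1)_+}/k!$ as $\theta\to0$, with $0^0=1$. Here $\lambda(0)=\theta$, and $\lambda(k)=a\theta$ for $k\ge1$. With $p:=\PP(X\ge1)\sim\theta$ we find $m=\theta-(1-a)\theta p\le\theta$, so $\lambda/m\ge a$. Moreover
\[
g=\frac{a\theta}m\to a,\qquad K=(1-a)\theta(1-p)\ge0,\qquad C_1=\frac{(1-a)^2\theta^2p(1-p)}m .
\]
It follows that
\[
\log\JJ+\Sigma-1=\log(1+C_1+K)-K\sim\tfrac12(1-a)^2\theta^2,\qquad \HH_2(\mu)\sim\tfrac12h(a|1)\theta^2 ,
\]
and $\II(\mu)=(1-p)h(\theta|m)+p\,h(a\theta|m)\sim h(a|1)\theta^2$. Since $\HH(\mu)\ge\HH_2(\mu)$, the constant $c(a)=h(a|1)/(1-a)^2$ in \eqref{eq:logdet} is optimal. Also $\delta(\mu)\le\II(\mu)-\HH_2(\mu)\sim\frac12c(a)K^2$. Letting $a\to1$ shows that the constant $\frac14$ in Theorem \ref{thm:sub} is optimal.

Next let $\mu$ be binomial with parameters $n$ and $p\in(0,1)$, and let $n\to\infty$. Then $\Sigma=1-p$ and $\beta\to1$. We have $\lambda_t=p(n-X_t)/(1-tp)$, so $\EE[v_t^2]=tp^2/(1-tp)$ and $\EE[v_t^4]$ is bounded in $n$. Since $h(\lambda_t|m)=c(\lambda_t/m)v_t^2$ and $\lambda_t/m\to1$ in probability, $\II(t)$ tends boundedly to $\frac12tp^2/(1-tp)$. Therefore
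\[
\delta(\mu)\to\frac12\Big(\frac1{1-p}-1+\log(1-p)\Big),
\]
and Theorem \ref{thm:general}(1) is asymptotically an equality.

Finally, let $d=2$, and let $\mu$ give mass $\theta$ to each of $(1,0)$, $(0,1)$, $(1,1)$, and the remaining mass to the origin. Then $(1,-1)$ is an eigenvector of $\Sigma$ with eigenvalue $\frac12$, while $\delta(\mu)\le\II(\mu)=O(\theta\log\frac1\theta)$ as $\theta\to0$. So $\beta$ cannot be replaced by a universal constant.

\section{Comparison with the Gaussian setting}
\label{sec:gauss}

Let $\nu$ be a centered probability measure on $\R^d$ with covariance $\Sigma$ and finite Fisher information matrix $\JJ$ with respect to Lebesgue measure. Let $(x_t)$ be its F\"ollmer process, with drift $(v_t)$. The identities of Lemma \ref{lem:basic}(3) and the two conditional expectations of Lemma \ref{lem:basic}(1) hold for this pair as well; see \cite[\S3]{ELS}. The proof of Proposition \ref{prop:riccati} uses only such identities for linear and quadratic expressions, which explains why the jumps leave no trace in it. In the Gaussian setting $M_t$ is the matrix $m(t)$ of \cite[\S4]{ELS}. Related evolution equations for conditional covariances drive the trickle-down method of \cite{AKV}, which is applied to the Poisson-F\"ollmer process in \cite{CW}.

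For a symmetric matrix $A\succ-\Id$, the Gaussian version of \eqref{eq:rescaled} has $Z_\tau=(\Id+\tau A)^{-1}(v_1+A(x_1-x_{1-\tau}))$ and the cost $\frac12|Z_\tau|^2$. The identity in \eqref{eq:B}, with $B=\tau A(\Id+\tau A)^{-1}$, shows that its right-hand side equals
\[
\frac12\Big\{\Tr\big[(\Id+A)^{-1}\JJ\big]-d+\log\det(\Id+A)+\Tr(\Sigma-\Id)\Big\}.
\]
This is the bound obtained by applying the logarithmic Sobolev inequality to the image of $\nu$ under $(\Id+A)^{1/2}$. Table \ref{tab} summarizes the correspondence.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Poisson} & \textbf{Gaussian}\\
\hline
Extremizers after rescaling, $d=1$ & Katz class & all Gaussians\\
Differential inequality & $M_t'\succeq M_t^2$ & $M_t'\succeq M_t^2$\\
Best universal constant in \eqref{eq:logdet} & $1$ & $1/2$\\
Best $c$ in $\delta\ge c\|\Sigma-\Id\|_{\mathrm{HS}}^2$ for $\Sigma\preceq\Id$ & $1/4$ & $1/4$\\
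\hline
\end{tabular}
\medskip
\caption{Rescaling and covariance stability in the two settings}
\label{tab}
\end{table}

The remaining differences come from the cost function. The Poisson cost $h(r|1)$ agrees with $\frac12(r-1)^2$ to second order at $r=1$. It is twice as large at $r=0$, which accounts for the constant $1$ in \eqref{eq:logdet}. It is much smaller for large $r$, so rare clusters of particles can change the covariance at little cost. This is why Theorem \ref{thm:general}(1) needs the factor $\beta$. The sub-Poissonian condition excludes such clusters, since it forces $g_{ij}\le2$.

\end{document}
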